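# The Description Complexity of Convex Hulls of Generic Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constraints are needed to describe the convex hull of a reachable set in $\mathbb R^n$ to accuracy $\epsilon$. We consider a fixed horizon, $C^\infty$ time-varying dynamics with an invertible disturbance matrix, and uncertainty sets with smooth, positively curved boundaries. The initial set may also be a point. Sampling extremal trajectories gives polytopes with about $\epsilon^{-(n-1)/2}$ vertices. We prove that, for an open and dense set of drifts, constrained zonotopes with $\epsilon^{-j_n/4-o(1)}$ generators suffice, where $j_n\le(24n)^{1/4}$ is an explicit integer. The exponent $j_n/4$ is at most $1/4$ for $n\le12$ and at most $1$ for $n\le120$. Its growth is optimal: for large $n$, there is a nonempty open set of drifts for which even semidefinite descriptions need size $\epsilon^{-\Omega(n^{1/4})}$. The bounds are asymptotic in $\epsilon$ for a fixed system, and concern the size of a description rather than the time to compute it.

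## I. Introduction

Safety verification and robust predictive control need a set containing every state that a disturbed system can attain. This set is usually passed to an optimizer, so it should be convex, accurate, and described by few constraints. We study the trade-off between the last two requirements.

Fix $n\ge2$ and $T>0$, and consider the system
$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t),\qquad x(0)\in\mathcal X_0,\quad w(t)\in\mathcal W,\tag{1}$$
with measurable disturbances $w$. Let $\mathcal X_T\subset\mathbb R^n$ be the set of all final states $x(T)$, and let $\mathrm H(\mathcal X_T)$ be its convex hull.

Lew, Bonalli, and Pavone [1] proved that if $g$ is invertible and the uncertainty sets are positively curved, then $\mathrm H(\mathcal X_T)$ is generated by a sphere of extremal trajectories. Sampling this sphere gives accuracy $\epsilon$ with $O(\epsilon^{-(n-1)/2})$ points. They identify this curse of dimensionality as the first limitation of their method, and ask whether further properties of the dynamics allow one to do better than sampling.

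No choice of samples improves the exponent, since a ball already needs this many vertices. However, a polytope can be described without listing its vertices. A *constrained zonotope* with $r$ generators [3] is a set
$$\{x^c+Gy:\ y\in[0,1]^r,\ Ay=b\}.$$
It enters an optimization problem through $r$ variables and $O(r+n)$ linear constraints, but it can have exponentially many vertices.

Our main result is that, under Assumptions 1–4 below and for a generic drift $f$, such a set over-approximates $\mathrm H(\mathcal X_T)$ to accuracy $\epsilon$ with
$$r\le\epsilon^{-j_n/4-o(1)},\qquad j_n=\max\Big\{j\ge0:\ \tbinom{j+4}{4}-j\le n\Big\}.\tag{2}$$
Here $(24n)^{1/4}-5\le j_n\le(24n)^{1/4}$. We also show that the fourth root cannot be improved. Specifically:

- For every system satisfying the assumptions, the exponent is at most a quarter of an integer that we call its *flatness* (Theorem 1).
- The flatness is at most $j_n$ for an open and dense set of time-varying drifts (Theorem 2).
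- For large $n$, the exponent is $\Omega(n^{1/4})$ on a nonempty open set of drifts, even if semidefinite constraints are allowed (Theorem 3).

Neither the horizon nor the uncertainty sets need to be small, and $\mathcal X_T$ need not be convex.

*Outline.* Sections II and III contain related work and preliminaries. Section IV states the upper bounds, which are proved in Sections V and VI. Section VII states the lower bounds, which are proved in Section VIII. Section IX discusses limitations.

## II. Related work

*1) Numerical methods.* Convex set representations for reachability are surveyed in [4]. The quadratic error bounds of [1], [2] attain the classical exponent $(n-1)/2$ of polytopal approximation [6]. Liu et al. [5] prove lower bounds with exponent $n$ for estimating the reachable set itself from independent samples. These results count samples or vertices, so they do not limit descriptions that use auxiliary variables.

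*2) On lifted descriptions.* Ben-Tal and Nemirovski [7] approximate the Euclidean ball by a projection of a polyhedron with $O(n\log(1/\epsilon))$ facets. Without special structure, the savings can be only quadratic, as for generic polygons [8] and random polytopes [9]. Helton and Nie [10] construct exact semidefinite lifts of semialgebraic sets under curvature assumptions, and Scheiderer [11] shows that such lifts need not exist. The sets studied here are not semialgebraic in general. Their boundaries can have flat faces and points of vanishing curvature that persist under perturbation.

Lower bounds on lifts rest on factorization theorems [12], [13], and have mostly been developed for growing dimension [14]–[18]. Ours keep the dimension fixed and hold on open sets of systems. The square-root iteration in Section VIII-C is close in spirit to [18], where a noise-smoothed positive semidefinite function on the cube is approximated by the square of a low-degree one. We claim no priority for that step.

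*3) On geometry and singularities.* Generic convex hulls have been studied through normal forms in low dimensions [19]. We avoid any classification. We borrow instead the scaling and the induction on dimension with which Fefferman and Phong [20] write nonnegative functions as sums of squares. The new points are a subdivision in only a few directions, and a condition on jets that controls this number of directions at all scales. Inequality (5) is a form of the interior ball property of reachable sets [21].

## III. Notations and preliminary results

*1) Notations.* Smooth means $C^\infty$. We write $\mathcal S^{n-1}$ for the unit sphere, $B(0,\epsilon)$ for the closed ball, $d_V$ for the distance to a set $V$, and $d_H$ for the Hausdorff distance. An *ovaloid* is the boundary of a convex body that is smooth and has positive principal curvatures. Positive constants $c,C$ may depend on the system and change from line to line.

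*2) Convex descriptions.* A set has a *polyhedral lift of size $r$* if it is an affine image of an affine section of $\mathbb R^r_+$. It has a *semidefinite lift of size $r$* if the same holds for the cone of positive semidefinite $r\times r$ matrices. A constrained zonotope with $r$ generators has a polyhedral lift of size $2r$.

**Lemma 1 (Factorization [12], [13]).** *Let $Z$ have a semidefinite lift of size $r$. Take finitely many points $x_i\in Z$ and affine functions $\ell_l\ge0$ on $Z$. Then $\ell_l(x_i)=\operatorname{Tr}(\mathcal A_i\mathcal B_l)$ for positive semidefinite matrices $\mathcal A_i,\mathcal B_l$ of order $r+1$. For a polyhedral lift, these matrices can be taken diagonal.*

*3) Flat jets.* Let $\mathcal J^k$ be the space of polynomials on $\mathbb R^k$ of degree at most four with no constant term. The *jet* of a function at a point is its Taylor polynomial of degree four, with the constant removed. For $0\le j\le k$, let $\mathcal F_j\subset\mathcal J^k$ be the **closure** of the set of jets at $0$ of the functions
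$$\pm\varphi_1^2\pm\dots\pm\varphi_{k-j}^2,\tag{3}$$
where the $\varphi_i$ are smooth, vanish at $0$, and have independent differentials there. Set $\mathcal F_j=\emptyset$ for $j>k$. These sets are invariant under smooth changes of coordinates fixing $0$ and under multiplication by positive numbers.

**Lemma 2 (Properties of $\mathcal F_j$).**

*(a) $\mathcal F_{j+1}\subset\mathcal F_j$.*

*(b) A quartic form that is invariant under translation along a $j$-dimensional subspace lies in $\mathcal F_j$.*

*(c) If $q\in\mathcal F_j$, then the quartic part of $q$ lies in $\mathcal F_j$.*

*(d) $\mathcal F_j$ is semialgebraic, of codimension at least $k-1+\binom{j+4}4-j$ in $\mathcal J^k$.*

*Proof.* For (a), add to (3) a small multiple of one more independent square. For (b), the form depends on $k-j$ coordinates. Add a small multiple of the sum of their squares and apply the Morse lemma. For (c), let $R\to\infty$ in $R^{-4}q(R\,\cdot)$.

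For (d), the jets of (3) form a semialgebraic set, because only the jets of the $\varphi_i$ matter. After permuting coordinates, write $u=(u_1,u_2)\in\mathbb R^j\times\mathbb R^{k-j}$ with $\partial\varphi/\partial u_2$ invertible at $0$. The jet $q$ then has $\nabla_{u_2}q(0)=0$ and an invertible Hessian in $u_2$. Jets with these two properties form a manifold of codimension $k-j$.

On this manifold, solving $\nabla_{u_2}q=0$ for $u_2$ and substituting in $q$ defines a smooth map to $\mathcal J^j$. It is a submersion, since adding a polynomial in $u_1$ to $q$ adds the same polynomial to the result. It vanishes on the jets of (3): the critical value of (3) is identically zero, and a perturbation of order five changes it by $O(\|u_1\|^5)$. This gives $\binom{j+4}4-1$ further conditions. Taking the closure preserves the dimension of a semialgebraic set. ∎

**Example 1 (The closure matters).** The function $\|u\|^4$ has an isolated zero. Yet it lies in $\mathcal F_{k-1}$, as the limit of $(\|u\|^2+v^\top u)^2$ when $v\to0$.

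## IV. The complexity of $\mathrm H(\mathcal X_T)$

We use smooth versions of the assumptions of [1].

**Assumption 1 (Smooth dynamics).** The maps $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ and $g:[0,T]\times\mathbb R^n\to\mathbb R^{n\times n}$ are smooth, and are bounded together with each of their derivatives.

**Assumption 2 (Invertibility).** The matrix $g(t,x)$ is always invertible.

**Assumption 3 (Disturbances).** $\mathcal W$ is a convex body bounded by an ovaloid.

**Assumption 4 (Initial states).** $\mathcal X_0$ is a point or a convex body bounded by an ovaloid.

We denote by $\mathcal D$ the space of drifts in Assumption 1, with the topology of uniform convergence of each derivative.

The Hamiltonian $\mathcal H(t,x,p)=\max_{w\in\mathcal W}p^\top(f(t,x)+g(t,x)w)$ is smooth for $p\ne0$. For $\xi\in\mathcal S^{n-1}$, solve
$$\dot x=\nabla_p\mathcal H,\qquad\dot p=-\nabla_x\mathcal H,\qquad x(0)=\arg\max_{x\in\mathcal X_0}\xi^\top x,\qquad p(0)=\xi,$$
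and set $F(\xi)=x(T)$ and $\nu(\xi)=p(T)/\|p(T)\|$. The map $F$ is smooth, takes values in $\mathcal X_T$, and depends continuously on $f\in\mathcal D$ in the $C^\infty$ topology. By [1, Theorem 1],
$$\mathrm H(\mathcal X_T)=\mathrm H(F(\mathcal S^{n-1})).\tag{4}$$

Let $h$ be the support function of this set, and define the *slack*
$$S(\xi,d)=h(d)-d^\top F(\xi)\ge0,\qquad\xi,d\in\mathcal S^{n-1}.$$
A *contact pair* is a zero of $S$. The *flatness* $j(f)\le n-1$ is the largest $j$ such that, at some contact pair $(\xi,d)$, the jet of $S(\cdot,d)$ at $\xi$ lies in $\mathcal F_j$.

**Theorem 1 (Flatness bounds the number of generators).** *Under Assumptions 1–4, for every $\delta>0$ there is a constant $C$, depending on the system, with the following property. For every $\epsilon\in(0,1]$, some constrained zonotope $Z$ with at most $C\epsilon^{-j(f)/4-\delta}$ generators satisfies*
$$\mathrm H(\mathcal X_T)\subseteq Z\subseteq\mathrm H(\mathcal X_T)+B(0,\epsilon).$$

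**Theorem 2 (Generic flatness).** *Fix $T$, $g$, $\mathcal W$, and $\mathcal X_0$ as in Assumptions 1–4. The drifts with $j(f)\le j_n$ form an open and dense subset of $\mathcal D$.*

Together, these theorems give (2). The table compares the exponents of $1/\epsilon$.

| State dimension $n$ | 3 | 12 | 31 | 65 | 120 | 705 |
|---|---|---|---|---|---|---|
| Sampling [1]: $(n-1)/2$ | 1 | 5.5 | 15 | 32 | 59.5 | 352 |
| Generic drift: $j_n/4$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 2 |

## V. Proof of Theorem 1

We write a small shift of $S$ as a short sum of products $a_i(\xi)b_i(d)$ with nonnegative factors. We first show that $F$ parameterizes a hypersurface near contact pairs. We then factorize nondegenerate quadratic kernels, and reduce the general case to them by elimination and rescaling.

### A. Contact pairs are regular

**Lemma 3.** *The map $(F,\nu)$ is injective. At a contact pair $(\xi,d)$, we have $\nu(\xi)=d$, and $\mathrm dF_\xi$ is injective with range $d^\perp$.*

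*Proof.* Since $\mathcal H$ is positively homogeneous of degree one in $p$, its flow commutes with positive scaling of $p$ and preserves the form $p^\top\mathrm dx$. Hence $(F,\nu)$ is an injective immersion and $\nu^\top\mathrm dF=0$, as these properties hold at time zero. We claim that
$$S(\xi,d)\ge c\|d-\nu(\xi)\|^2\quad\text{for all }\xi,d.\tag{5}$$

Let $(x,w)$ be the trajectory and disturbance associated with $\xi$. Let $p_d$ solve the linear adjoint equation along $(x,w)$ with $p_d(T)=d$, and let $w_d(t)$ maximize $p_d^\top gv$ over $v\in\mathcal W$. Then $w_{\nu(\xi)}=w$. Each map $d\mapsto w_d(t)$ is a diffeomorphism onto $\partial\mathcal W$. By compactness and positive curvature,
$$\|w_d(t)-w(t)\|\ge c\|d-\nu(\xi)\|,\qquad p_d^\top g\,(w_d-w)\ge c\|w_d-w\|^2.$$
For $s\in[0,1]$, the disturbance $w+s(w_d-w)$ is admissible. By Taylor expansion of the endpoint map, it increases $d^\top x(T)$ by at least $(cs-Cs^2)\|w_d-w\|_{L^2}^2$. A fixed small $s$ gives (5).

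At a contact pair, (5) gives $\nu(\xi)=d$. Suppose that a curve $\xi(s)$ through $\xi$ has $\mathrm dF(\xi'(0))=0$. Then
$$\tfrac{\mathrm d}{\mathrm ds}S(\xi(s),d)=(\nu(\xi(s))-d)^\top\mathrm dF(\xi'(s))=O(s^2).$$
Thus $S(\xi(s),d)=O(|s|^3)$, and (5) forces $\mathrm d\nu(\xi'(0))=0$. Since $(F,\nu)$ is an immersion, $\xi'(0)=0$. ∎

### B. Kernels with short factorizations

A *kernel* is a bounded real function $K$ on a product $\mathsf X\times\mathsf Y$ of *rows* and *columns*. A *rectangle* is a product subset. Let $\operatorname{rk}_\eta K$ be the least $r$ such that $|K-\sum_{i=1}^ra_i(x)b_i(y)|\le\eta$ everywhere, for some functions $a_i,b_i\ge0$. We say that $K$ has *order* $\alpha\ge0$ if, for every $\delta>0$,
$$\operatorname{rk}_\eta(K+\epsilon)\le C_\delta\,\epsilon^{-\alpha}\eta^{-\delta}\qquad(0<\eta\le\epsilon\le1).$$
Order zero is equivalent to $\operatorname{rk}_\eta K\le C_\delta\eta^{-\delta}$ for all $\delta>0$.

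The order is preserved by sums, by separate substitutions in the two variables, and by multiplication with a bounded nonnegative function of one variable. Products of kernels of order zero have order zero.

The order can also be checked locally. If $K$ has order $\alpha$ on each of $L$ rectangles, it has order $\alpha$ on every rectangle contained in their union, with uniform constants. Indeed, such a rectangle splits into at most $4^L$ rectangles, each contained in one of the given ones.

We will use the identity
$$1+ab=\tfrac12(1+a)(1+b)+\tfrac12(1-a)(1-b),\tag{6}$$
whose factors are nonnegative when $|a|,|b|\le1$.

**Lemma 4 (Definite quadratic kernels).** *Let $M(x,y)$ be a smooth symmetric matrix function that is positive definite on a compact rectangle in Euclidean space. Let $a(x)$ and $b(y)$ be bounded vector functions. Then $(a-b)^\top M(a-b)$ has order zero there. In particular, so does every positive smooth kernel.*

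*Proof.* It suffices to work near a pair $(x_0,y_0)$. First consider a positive smooth kernel $K$. Rescale a small box around $(x_0,y_0)$ to a fixed box, and multiply $K/K(x_0,y_0)-1$ by a fixed cutoff equal to one on it. The result extends to a smooth periodic function, which tends to zero in $C^\infty$ as the box shrinks.

For a small enough box, its real Fourier series has the form $\sum c_le_l(x)e_l'(y)$, with $|e_l|,|e'_l|\le1$, $c_l\ge0$, and $\sum c_l\le1$. The coefficients decay faster than any power of the frequency. Applying (6) and truncating shows that $K$ has order zero.

Next, for $s,t\in[-1,1]$,
$$(s-t)^2=4(s_+t_-+s_-t_+)+\tfrac14\big((2|s|-1)-(2|t|-1)\big)^2.$$
Iterating this version of the folding in [7] gives $\operatorname{rk}_\eta(s-t)^2=O(1+\log(1/\eta))$.

Finally, take a basis of the symmetric matrices of the form $v_lv_l^\top$. Its sum is positive definite, so after a congruence we may assume that the sum is $M(x_0,y_0)$. Nearby, $M=\sum m_l(x,y)v_lv_l^\top$ with smooth $m_l>0$. Each term $m_l\,(v_l^\top a-v_l^\top b)^2$ has order zero. ∎

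### C. Factorizing near a degenerate contact

The induction requires a statement with parameters. Let $U\subset\mathbb R^k$ and $A\subset\mathbb R^l$ be open, with $k,l\ge0$, and let $\psi:U\times A\to\mathbb R$ be smooth. The symbols $\nabla$ and $D^m$ refer to its first argument.

A row is a point $(u,a)\in U\times A$. A column is a pair $(a',\ell)$, where $a'\in A$ and $\ell$ is an affine function such that
$$\sigma:=\psi(\cdot,a')-\ell\ge0\quad\text{on }U.$$
With $b=\nabla\psi(u,a)$ and $b'=\nabla\ell$, define
$$K_{\mu,\theta}=\sigma(u)+\mu\|a-a'\|^2-\theta\|b-b'\|^2.\tag{7}$$

**Lemma 5 (Local factorization).** *Fix a row $(u_0,a_0)$ and a column $(a_0',\ell_0)$. Assume that the jet of $\psi(\cdot,a_0)$ at $u_0$, with its linear part removed, is not in $\mathcal F_{j+1}$. Then, for every $\mu>0$, there is $\theta>0$ such that $K_{\mu,\theta}$ has order $j/4$ on a product neighborhood of this pair.*

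*Proof.* By Lemma 4, the conclusion persists when $\theta$ is decreased. We use induction on $k$, for all $l$ at once. If $k=0$, then $\sigma$ is a nonnegative function of the column, and Lemma 4 applies to the remaining term. Let $k\ge1$, and write $\sigma_0=\psi(\cdot,a_0')-\ell_0$.

**Case 1: $a_0\ne a_0'$ or $\sigma_0(u_0)>0$.** For small $\theta$, formula (7) is smooth and positive near the pair. Lemma 4 applies.

In the remaining cases, $a_0=a_0'$, and $u_0$ is a zero and a minimizer of $\sigma_0$.

**Case 2: $D^2\sigma_0(u_0)\ne0$.** Write $u=(\hat u,v)$, where $v$ is a coordinate with $\partial_v^2\psi(u_0,a_0)>0$. Solve $\partial_v\psi(\hat u,v,a)=e$ locally for $v=v^*(\hat u,\hat a)$, where $\hat a=(a,e)$. Set
$$\hat\psi(\hat u,\hat a)=\psi(\hat u,v^*,a)-ev^*.$$

A row determines a row $(\hat u,\hat a)$ for $\hat\psi$ through $e=\partial_v\psi(u,a)$. A column determines $\hat a'=(a',e')$ and $\hat\ell=\ell(\cdot,0)$, where $e'=\partial_v\ell$. This is a column for $\hat\psi$, since $\hat\sigma(\hat u)=\sigma(\hat u,v^*(\hat u,\hat a'))\ge0$.

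We have $b=(\hat b,e)$ and $b'=(\hat b',e')$. Taylor's formula in $v$ gives
$$\sigma(u)=\hat\sigma(\hat u)+m\,\big(v^*(\hat u,\hat a)-v^*(\hat u,\hat a')\big)^2\tag{8}$$
with $m$ smooth and positive. The difference in parentheses equals $G(\hat a-\hat a')$, where $G$ is a smooth row vector whose last entry is nonzero. Hence
$$K_{\mu,\theta}-\hat K_{\hat\mu,\theta}=\mu\|a-a'\|^2+m\,(G(\hat a-\hat a'))^2-\hat\mu\|\hat a-\hat a'\|^2-\theta(e-e')^2.$$
For small $\hat\mu$ and $\theta$, this is a positive definite form in $\hat a-\hat a'$, so it has order zero.

By (8), $\sigma_0=\hat\sigma_0+\varphi^2$ with $\varphi(u_0)=0$ and $\partial_v\varphi(u_0)\ne0$. If the jet of $\hat\sigma_0$ were in $\mathcal F_{j+1}$, that of $\sigma_0$ would be too. The induction hypothesis therefore applies to $\hat K_{\hat\mu,\theta}$.

**Case 3: $D^2\sigma_0(u_0)=0$.** Translate so that $u_0=0$ and $a_0=0$. At a minimizer with zero Hessian the third derivative vanishes, so the jet of $\sigma_0$ is a quartic form $Q\notin\mathcal F_{j+1}$.

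*Step 1: choosing a center.* Let $i$ be the dimension of the null space of $z\mapsto D^4\psi(0,0)[z,\cdot,\cdot,\cdot]$. Lemma 2(a),(b) gives $i\le j$. Choose orthogonal coordinates $u=(u_1,u_2)$, with $u_1\in\mathbb R^i$ along this null space. There is a linear map $\Pi$ such that
$$u\mapsto(u_1,\Pi D^3\psi(u,a))$$
has the identity as its derivative at $(u,a)=(0,0)$. Let $\gamma(\tau,a)$ be the preimage of $(\tau,0)$. On a fixed small ball $U_0$ around $0$, and for small $\tau$ and $a$,
$$\|u-\gamma(\tau,a)\|\le C\big(\|u_1-\tau\|+\|D^3\psi(u,a)\|\big).\tag{9}$$

*Step 2: subdividing in $i$ directions.* Let $\rho_0\in(0,1)$ be small, to be fixed in Step 5. Subdivide $I_0=[-\rho_0/2,\rho_0/2)^i$ dyadically. If $i=0$, each generation has one cube. For a cube $I$ with side $\rho$ and center $\tau$, define:

- $\mathsf X_I$, the rows with $u_1\in I$ and $\|D^m\psi(u,a)\|\le\rho^{4-m}$ for $m=2,3$;
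- $\mathsf Y_I$, the columns for which some $u'\in U_0$ has $u'_1\in I$ and $\|D^m\sigma(u')\|\le\rho^{4-m}$ for $0\le m\le3$.

We restrict all rows and columns to a product neighborhood of the given pair that lies in $\mathsf X_{I_0}\times\mathsf Y_{I_0}$, and on which $u\in U_0$ and $\|a\|,\|a'\|\le\rho_0$.

The rectangles $\mathsf X_I\times\mathsf Y_I$ are nested. Removing from one of them the rectangles of its children leaves at most $2^{i+1}$ disjoint rectangles, which we call its *exit rectangles*.

Write $\gamma=\gamma(\tau,a)$ and $\gamma'=\gamma(\tau,a')$. On $\mathsf X_I\times\mathsf Y_I$, (9) and Taylor's formula give
$$\|u-\gamma\|\le C\rho,\qquad\|D^m\psi(\gamma,a)\|\le C\rho^{4-m}\ \ (m=2,3),\qquad\|D^m\sigma(\gamma')\|\le C\rho^{4-m}\ \ (m\le3),\tag{10}$$
with $C$ independent of $I$ and $\rho_0$.

*Step 3: rescaling.* For $\tilde a=(\tau,\rho,a,P_2,P_3)$, where $P_m$ is a form of degree $m$, define
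$$\tilde\psi(z,\tilde a)=P_2(z)+P_3(z)+\frac16\int_0^1(1-s)^3D^4\psi(\gamma(\tau,a)+s\rho z,a)[z^4]\,\mathrm ds.$$
This function is smooth, including at $\rho=0$.

To a row of $\mathsf X_I$, assign $\tilde u=(u-\gamma)/\rho$ and the parameter $\tilde a$ with $P_m(z)=\rho^{m-4}D^m\psi(\gamma,a)[z^m]/m!$. To a column of $\mathsf Y_I$, assign $\tilde a'$ in the same way, and the affine function $\tilde\ell$ for which
$$\tilde\sigma(z):=\tilde\psi(z,\tilde a')-\tilde\ell(z)=\rho^{-4}\sigma(\gamma'+\rho z).$$
By (10), all rescaled variables are bounded by a constant $C_0$ independent of $I$ and $\rho_0$. We consider $\tilde\psi$ for $\|z\|<2C_0$ and for $(\tau,\rho,a)$ in a fixed small ball. For small $\rho_0$, the rescaled variables are then rows and columns for $\tilde\psi$. Let $\tilde K_{\tilde\mu,\tilde\theta}$ be its kernel (7).

*Step 4: comparing the kernels.* Put $\mathsf p=a-a'$ and $\mathsf q=\rho^2(\tilde b-\tilde b')$. Let $\bar u=\gamma'+\rho\tilde u$, so that $\sigma(\bar u)=\rho^4\tilde\sigma(\tilde u)$. We have
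$$b=\nabla\psi(\gamma,a)+\rho^3\tilde b,\qquad b'=\nabla\psi(\gamma',a')+\rho^3\tilde b',\qquad\nabla\sigma(\bar u)=\rho^3\big(\nabla\tilde\psi(\tilde u,\tilde a')-\tilde b'\big).$$
Writing differences as integrals of derivatives gives
$$u-\bar u=G_1\mathsf p,\qquad\rho^2(\tilde a-\tilde a')=G_2\mathsf p,\qquad b-b'=G_3\mathsf p+\rho\mathsf q,\qquad\nabla\sigma(\bar u)=\rho(\mathsf q+G_4\mathsf p).$$
All four matrices are smooth in the rescaled variables, including at $\rho=0$. The first three depend only on $(\tau,\rho,a,a')$. Expanding $\sigma$ at $\bar u$ yields
$$\begin{aligned}K_{\mu,\theta}-\rho^4\tilde K_{\tilde\mu,\tilde\theta}={}&\mu\|\mathsf p\|^2-\tilde\mu\|G_2\mathsf p\|^2+\tilde\theta\|\mathsf q\|^2-\theta\|G_3\mathsf p+\rho\mathsf q\|^2\\&+\rho(\mathsf q+G_4\mathsf p)^\top G_1\mathsf p+(G_1\mathsf p)^\top G_5\,G_1\mathsf p,\end{aligned}\tag{11}$$
where $G_5=\int_0^1(1-s)D^2\psi(\bar u+s(u-\bar u),a')\,\mathrm ds$ vanishes when $(\tau,\rho,a,a')=0$.

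Choose $\tilde\mu,\theta>0$ such that $\tilde\mu\|G_2(0)\|^2$ and $\theta\|G_3(0)\|^2$ are at most $\mu/3$. At $(\tau,\rho,a,a')=0$, the matrix of the form (11) in $(\mathsf p,\mathsf q)$ is then positive definite for every $\tilde\theta>0$. Given $\tilde\theta$, it remains so on a fixed compact rectangle of rescaled variables if $\rho_0$ is small. By Lemma 4, (11) has order zero, uniformly in $I$.

*Step 5: exit rectangles reduce to Cases 1 and 2.* A pair in an exit rectangle fails the row test or the column test for the child containing $u_1$. For small $\rho_0$, the point $\bar u$ lies in $U_0$, and $\bar u_1=u_1$. Thus
$$\sum_{m=2}^3\|D^m\tilde\psi(\tilde u,\tilde a)\|+\sum_{m=0}^3\|D^m\tilde\sigma(\tilde u)\|\ge\frac1{16}.\tag{12}$$

Let $\mathcal E$ be the compact set of row and column pairs for $\tilde\psi$ that are bounded by $C_0$, satisfy (12), and have zero $(\tau,\rho,a)$-components in both $\tilde a$ and $\tilde a'$. No pair of $\mathcal E$ falls under Case 3, since the left side of (12) would vanish.

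At such a pair, $\tilde\psi(\cdot,\tilde a)=P_2+P_3+Q$. Its jet at any point has quartic part $Q$. By Lemma 2(c), the hypothesis on jets holds there.

Cases 1 and 2 now give finitely many open rectangles that cover $\mathcal E$, and a common $\tilde\theta>0$ such that $\tilde K_{\tilde\mu,\tilde\theta}$ has order $j/4$ on each. By compactness, their union contains all rescaled exit rectangles once $\rho_0$ is small. Fix such a $\rho_0$, small enough also for Step 4. Then $\tilde K_{\tilde\mu,\tilde\theta}$ has order $j/4$ on all exit rectangles, with uniform constants.

*Step 6: counting.* Let $B$ bound $|\tilde K_{\tilde\mu,\tilde\theta}|$. Stop at the first generation with $(B+1)\rho^4\le\epsilon$. It has $O(\epsilon^{-j/4})$ cubes. On each, $K_{\mu,\theta}+\epsilon$ is the sum of (11), a nonnegative constant, and $\rho^4(\tilde K_{\tilde\mu,\tilde\theta}+B+1)$. By Lemma 4, each needs $O(\eta^{-\delta})$ terms.

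An earlier generation has at most $\rho^{-j}$ cubes. By Steps 4 and 5, each of their exit rectangles needs $O((\epsilon/\rho^4)^{-j/4}\eta^{-\delta})$ terms. Every generation therefore contributes $O(\epsilon^{-j/4}\eta^{-\delta})$. The rectangles are disjoint, so the errors do not add. There are $O(1+\log(1/\epsilon))=O(\eta^{-\delta})$ generations, and $\delta$ is arbitrary. ∎

### D. Concluding the proof of Theorem 1

Let $\alpha=j(f)/4$. Near a pair with $S>0$, the slack is a positive smooth function of $F(\xi)$ and $(d,h(d))$, so it has order zero.

Near a contact pair $(\xi_0,d_0)$, Lemma 3 lets us write $F=u-\psi(u)d_0$, with $u\in d_0^\perp$ as a local coordinate. Then
$$S=(d^\top d_0)\big(\psi(u)-\ell_d(u)\big),\qquad\ell_d(u)=\frac{d^\top u-h(d)}{d^\top d_0}.$$
The function $\ell_d$ is an affine minorant of $\psi$ that depends continuously on $d$. Apply Lemma 5 with no parameters, and add back $\theta\|b-b'\|^2$ by Lemma 4. By compactness, $S$ has order $\alpha$.

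Take $\eta=\epsilon^{\alpha+2}$ and any $\delta\in(0,1)$. We obtain $r=O(\epsilon^{-\alpha-\delta})$ nonnegative products whose sum is $S+\epsilon-R$, with $|R|\le\eta$. Since $S+\epsilon$ has rank at most $n+1$, the kernel $R$ has rank $m\le r+n+1$.

An Auerbach basis of the span of its columns, in the supremum norm, gives $R=\eta\sum_{l=1}^me_l(\xi)e'_l(d)$ with $|e_l|,|e'_l|\le1$. By (6), $R+m\eta$ is a sum of $2m$ nonnegative products. Thus we have the exact identity
$$h(d)+\epsilon'-d^\top F(\xi)=\sum_{l=1}^{r'}a_l(\xi)b_l(d),\qquad a_l,b_l\ge0,$$
where $r'\le r+2m$, and $\epsilon'=\epsilon+m\eta\le2\epsilon$ for small $\epsilon$. Discard zero terms and rescale so that $a_l\le1$. Define
$$Z=\Big\{x:\ \exists y\in[0,1]^{r'}\text{ with }d^\top x+\sum_lb_l(d)y_l=h(d)+\epsilon'\text{ for all }d\in\mathcal S^{n-1}\Big\}.$$

These equations define an affine subspace, so at most $r'+n$ of them are needed. They also determine $x$ as an affine function of $y$. Hence $Z$ is a constrained zonotope with $r'$ generators. It contains every $F(\xi)$, and so contains $\mathrm H(\mathcal X_T)$ by (4). Its support function is at most $h+2\epsilon$ on the sphere. Rescaling $\epsilon$ and enlarging $C$ completes the proof. ∎

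### E. Discussion and insights

A grid on $\mathcal S^{n-1}$ pays a power of $1/\epsilon$ for every direction. In the proof above, curved directions are handled by folding. Directions detected by the quartic term have a distinguished center, so they only need logarithmically many shells around it. Only the remaining directions need a grid.

Rows and columns use different centers $\gamma$ and $\gamma'$, which produces a cross term in (11). The negative term in (7) is the reserve that absorbs it.

## VI. Proof of Theorem 2

A short pulse in the drift deforms $F$ by a prescribed flow. Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral one.

**Lemma 6 (Terminal pulses).** *Let $v_\beta$ be smooth vector fields, bounded with each derivative and linear in $\beta\in\mathbb R^L$. Let $F_{\kappa,\beta}$ correspond to the drift $f+\kappa^{-1}\chi((T-t)/\kappa)\,v_\beta$. As $\kappa\to0$, $F_{\kappa,\beta}$ converges to $\exp(v_\beta)\circ F$, locally uniformly with all derivatives in $(\xi,\beta)$.*

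*Proof.* On $[T-\kappa,T]$, put $t=T-\kappa+\kappa s$. The Hamiltonian becomes $\kappa\mathcal H+\chi(1-s)p^\top v_\beta(x)$. Both it and the data at $s=0$ are smooth up to $\kappa=0$. The claim follows from smooth dependence of solutions on parameters. ∎

*Openness.* Let $f_m\to f$ with $j(f_m)>j_n$. A subsequence of the corresponding contact pairs converges to a contact pair of $f$. Its jet lies in the closed set $\mathcal F_{j_n+1}$, so $j(f)>j_n$.

*Density.* Fix $f$, and let $\mathcal C$ be its compact set of contact pairs. Let $v_\beta$ range over the polynomial vector fields of degree at most four, multiplied by a cutoff equal to one near $\mathcal X_T$. In local charts, consider the map
$$J(\xi,d,\beta)=\text{the jet of }-d^\top F_{\kappa,\beta}\text{ at }\xi.$$

By Lemma 3, at each pair of $\mathcal C$ the jets of $d^\top v_\beta\circ F$ fill $\mathcal J^{n-1}$. By Lemma 6 and compactness, for a fixed small $\kappa$ the map $J$ is a submersion on a neighborhood of $\mathcal C\times\{0\}$.

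Lemma 2(d) and the definition of $j_n$ show that $\mathcal F_{j_n+1}$ has codimension at least $2n-1$. The pair $(\xi,d)$ has $2n-2$ degrees of freedom. In this neighborhood, $J^{-1}(\mathcal F_{j_n+1})$ is therefore a countable union of manifolds of dimension less than $L$. Its projection to the $\beta$-space has measure zero.

For small $\beta$, all contact pairs of the perturbed drift lie near $\mathcal C$. Almost every small $\beta$ thus gives flatness at most $j_n$. With $\kappa$ fixed, these drifts tend to $f$ in $\mathcal D$ as $\beta\to0$. ∎

## VII. Optimality of the fourth root

A single hard system would not show that (2) is optimal, since a perturbation might remove the difficulty. The next result gives open sets of hard systems.

**Theorem 3 (Stable lower bounds).** *Fix $T$, $g$, $\mathcal W$, and $\mathcal X_0$ as in Assumptions 1–4. In each case below, there is a nonempty open set of drifts $f\in\mathcal D$ for which the bound holds, with some $c>0$, for all small $\epsilon$ and all sets $Z$ with $d_H(Z,\mathrm H(\mathcal X_T))\le\epsilon$.*

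*(a) If $j_n>12$, every polyhedral lift of $Z$ has size at least $c\,\epsilon^{-(j_n-12)/80}$.*

*(b) If $j_n>126$, every semidefinite lift of $Z$ has size at least $c\,\epsilon^{-(j_n-126)/1120}$.*

**Corollary 1 (The generic exponent).** *Under Assumptions 1–4, let $\alpha_n$ be the infimum of the exponents $\alpha$ such that an open and dense set of drifts admits $\epsilon$-approximations of $\mathrm H(\mathcal X_T)$ of size $O(\epsilon^{-\alpha})$. For constrained zonotopes, polyhedral lifts, and semidefinite lifts alike, $\alpha_n=\Theta(n^{1/4})$ as $n\to\infty$, with absolute constants.*

## VIII. Proof of Theorem 3

With about $k^4/24$ states, a prescribed quartic singularity in $k$ variables survives all small perturbations. As Example 1 suggests, such a singularity can contain small approximate copies of a high-dimensional variety. We first construct these copies, and then choose varieties whose convex hulls are hard to describe.

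### A. Embedding a variety at all small scales

**Lemma 7.** *Let $n\ge\binom{k+4}4$. Let $P$ be a quartic polynomial on $\mathbb R^k$ with positive definite quartic part $Q$ and nonempty zero set $V$, such that $P\ge c\,d_V^2$. There is a nonempty open set of drifts with the following property.*

*Let $A$ range over a bounded family of polynomials of degree at most two that are nonnegative on $V$. For every small $\lambda>0$, there are points $x_z\in\mathcal X_T$ for $z\in V$, and affine functions $\ell_A\ge0$ on $\mathcal X_T$ with $\|\nabla\ell_A\|\le2$, such that uniformly in $A$ and $z$,*
$$\ell_A(x_z)=\lambda^9A(z)+O(\lambda^{10}).$$

*Proof. Step 1: a model.* Start with any drift, and take a direction $d_0$ that exposes a single point of $\mathrm H(\mathcal X_T)$. By Lemma 3, $d_0^\top F$ has a unique maximizer $\xi_0$. Choose orthogonal coordinates $(u,v,y)\in\mathbb R^k\times\mathbb R^{n-1-k}\times\mathbb R$ centered at $F(\xi_0)$, with $y$ increasing along $-d_0$. Near $\xi_0$, the map $F$ parameterizes a graph $y=\psi_0(u,v)$.

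Let $\mathbf m(u)\in\mathbb R^{n-1-k}$ list all monomials of degrees two, three, and four, padded with zeros. Put
$$\psi_*(u,v)=Q(u)+\tfrac12\|v-\mathbf m(u)\|^2.$$
Let $\zeta(u,v)\in[0,1]$ be a cutoff equal to one near the origin. Let $F_*$ be $F$ followed by the shear $y\mapsto y+\zeta\,(\psi_*-\psi_0)$.

If $\zeta$ has small support, the $y$-coordinate of $F_*$ is positive except at $\xi_0$. Indeed, the new graph is a pointwise convex combination of $\psi_0$ and $\psi_*$, and the rest of the image moves by an arbitrarily small amount. The shear is the time-one flow of a vector field. By Lemma 6 and the continuity of $f\mapsto F$, it suffices to treat all maps $F$ in a small $C^\infty$ neighborhood of $F_*$.

*Step 2: prescribing the jet.* Fix a small box $\|u\|,\|v\|\le r_0$, inside the region where $\zeta=1$, on which $\|u\|^5\le Q(u)/2$ and $\|\mathbf m(u)\|\le r_0/2$. For $F$ near $F_*$, its image consists of a graph $y=\psi(u,v)$ over this box, with $\psi$ near $\psi_*$, and of points with $y\ge c_0>0$.

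For small $e$, let $v^*(u,e)$ minimize the strictly convex function $\psi(u,v)-e^\top v$ of $v$, and let $\hat\psi(u,e)$ be the minimum. For the model,
$$\hat\psi_*(u,e)=Q(u)-e^\top\mathbf m(u)-\tfrac12\|e\|^2.$$
Set the padded entries of $e$ to zero. Consider the map sending $(b,e)$ to the jet of $\hat\psi(u,e)-b^\top u$ at $u=0$. For the model, it is an affine bijection onto $\mathcal J^k$. For nearby $F$, it therefore has a Lipschitz local inverse near $Q$.

Consequently, every quartic polynomial $q$ near $Q$ determines small $(b,e,b_0)$, Lipschitz in $q$, such that on the box
$$|\hat\psi(u,e)-b^\top u-b_0-q(u)|\le\|u\|^5.\tag{13}$$
Here we used that the fifth derivatives of $\hat\psi$ in $u$ are small, since those of $\hat\psi_*$ vanish.

*Step 3: zooming in.* Set $\rho=\lambda^2$. Apply (13) to $q_A(u)=\rho^4(P+\lambda A)(u/\rho)$, and define
$$\ell_A=y-b^\top u-e^\top v-b_0+C_1\rho^5.$$
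Outside a fixed large ball, $P+\lambda A\ge Q/2$. Inside it,
$$P+\lambda A\ge c\,d_V^2-C\lambda d_V\ge-C\rho.$$
Hence $q_A(u)-\|u\|^5\ge-C\rho^5$ on the box, and $\ell_A\ge0$ on the graph for large $C_1$. On the rest of the image, $y\ge c_0$ and the other terms are small. By (4), $\ell_A\ge0$ on $\mathcal X_T$.

Let $e_0$ correspond to $A=0$. Let $x_z$ be the point of the graph with $u=\rho z$ and $v=v^*(\rho z,e_0)$. The coefficients of $q_A-q_0$ are $O(\lambda\rho^2)$, so $\|e-e_0\|^2=O(\rho^5)$. Replacing the minimizer $v^*(u,e)$ by $v^*(u,e_0)$ costs $O(\|e-e_0\|^2)$. Thus (13) gives $\ell_A(x_z)=\rho^4\lambda A(z)+O(\rho^5)$. ∎

Since $\binom{j+3}4\le\binom{j+4}4-j$, the lemma applies whenever $k\le j_n-1$.

In both applications, $z$ and $A$ are indexed by points $\omega$ and $\omega'$ of $\Omega=(\mathcal S^3)^N$, and $M(\omega,\omega')=A(z)$ is uniformly Lipschitz. Set $\epsilon=\lambda^{10}$, and suppose that $Z$ has a lift of size $r-1$. Move each $x_z$ into $Z$ by at most $2\epsilon$, and add $2\epsilon$ to each $\ell_A$. Apply Lemma 1 on a finite $\lambda$-net of $\Omega$ and divide by $\lambda^9$. This gives piecewise constant, positive semidefinite matrix functions of order $r$ with
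$$\operatorname{Tr}(\mathcal A(\omega)\mathcal B(\omega'))=M(\omega,\omega')+O(\lambda).\tag{14}$$

We test (14) with spherical averages, as used in [22], [23]. All spheres carry their uniform probability measures. Let $E_s$ average a function on $\mathcal S^3$ over $\{\omega':\omega^\top\omega'=s\}$. This operator preserves positivity and is a contraction on $L^2$. By the Funk–Hecke formula, its eigenvalues are $\sin(m\vartheta)/(m\sin\vartheta)$ for $m\ge1$, where $s=\cos\vartheta$. Their derivatives are bounded uniformly in $m$ for $|s|\le1/2$, so
$$\|E_s-E_{s'}\|_{L^2\to L^2}\le C|s-s'|\qquad(|s|,|s'|\le1/2).\tag{15}$$

Let $E^i_s$ act on the $i$th factor of $\Omega$, and put $E_{\mathbf s}=E^N_{s_N}\cdots E^1_{s_1}$. Then
$$\Phi(\mathbf s)=\int_\Omega\operatorname{Tr}(\mathcal A\,E_{\mathbf s}\mathcal B)$$
is the average of the left side of (14) over the pairs with $\omega_i^\top\omega_i'=s_i$ for all $i$.

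### B. Polyhedral lifts

Take $N=\lfloor(j_n-1)/4\rfloor$, $k=4N$, and $P=\sum_i(\|\omega_i\|^2-1)^2$, so that $V=\Omega$. For small $s>0$, use the continuous version of the matrix in [14],
$$M=\Big(s-\sum_i\omega_i^\top\omega_i'\Big)^2.$$
Then $\Phi(0)=s^2+O(\lambda)$, and $\Phi(s\mathbf e_i)=O(\lambda)$ for each coordinate vector $\mathbf e_i$.

For a function $b^0\ge0$, define $b^i=(E^i_0b^{i-1}-E^i_sb^{i-1})_+$. These functions satisfy
$$0\le b^i\le E^i_0b^{i-1}\le b^i+E^i_sb^{i-1},$$
and (15) gives $\|b^N\|_2\le(Cs)^N\|b^0\|_2$. The middle inequality implies $b^i\le E_0^i\cdots E_0^1b^0$. Apply $E_0^N\cdots E_0^{i+1}$ to the last inequality and sum over $i$. The sum telescopes to
$$E_{\mathbf 0}b^0\le b^N+\sum_iE_{s\mathbf e_i}b^0.$$

For a polyhedral lift, the left side of (14) is a sum of $r$ nonnegative products $a_lb_l$, each with $\|a_l\|_\infty\|b_l\|_\infty\le C$. Taking $b^0=b_l$, integrating against $a_l$, and summing gives
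$$s^2\le C\lambda+Crs^N.$$
Choose $s$ so that $\lambda$ is a small fixed multiple of $s^2$. Then $r\ge cs^{2-N}\ge c\,\epsilon^{-(N-2)/20}$. Since $N\ge(j_n-4)/4$, this proves (a). ∎

### C. Semidefinite lifts

Let $N=2D+1$ be the largest odd integer with $14N\le j_n-1$. We use the following theorem of Grigoriev [24] and Laurent [25]. There is a linear functional $\mathcal L$ on the functions on $\{\pm1\}^N$ such that $\mathcal L(1)=1$, $\mathcal L((\sum z_i)^2)=0$, and $\mathcal L(q^2)\ge0$ whenever $\deg q\le D$.

Since $N$ is odd, the polynomial
$$\pi(z)=\Big(\sum_iz_i\Big)^2-\frac12+\Lambda\sum_i(z_i^2-1)^2$$
is nonnegative on $\mathbb R^N$ for large $\Lambda$. It satisfies $\mathcal L(\pi)=-1/2$.

Take variables $\omega_i\in\mathbb R^4$ and symmetric $4\times4$ matrices $W_i$, so that $k=14N$. With Frobenius norms, set
$$P=\sum_i\Big[(\|\omega_i\|^2-1)^2+\|W_i-\omega_i\omega_i^\top\|^2+(\|W_i\|^2-1)^2\Big].$$
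Its quartic part is positive definite, its zero set is $V=\{\omega\in\Omega,\ W_i=\omega_i\omega_i^\top\}$, and $d_V^2\le3P$. On $V$, the function $M=s^4\pi((\omega_i^\top\omega'_i/s)_i)$ is a quadratic polynomial in $(\omega,W)$ with bounded coefficients. Thus (14) gives
$$s^{-4}\Phi(sz)=\pi(z)+O(\lambda/s^4),\qquad z\in\{\pm1\}^N.\tag{16}$$

We first normalize the factors, in the spirit of [26]. Compress both to the span of the ranges of the finitely many matrices $\mathcal A(\omega)$. Apply opposite congruences so that the identity maximizes the determinant on their convex hull. Optimality gives $\operatorname{Tr}\mathcal A\le r$. Since the identity lies in that hull, (14) gives $\operatorname{Tr}\mathcal B\le C$.

For matrix functions on $\Omega$, write $\|R\|_p^p=\int\operatorname{Tr}(RR^\top)^{p/2}$. If $G_\pm\succeq0$, then [27]
$$\|G_+-G_-\|_4^2\le\|G_+^2-G_-^2\|_2.\tag{17}$$
Indeed, a unit eigenvector $e$ of $G_+-G_-$ with eigenvalue $t$ satisfies $|e^\top(G_+^2-G_-^2)e|=|t|\,e^\top(G_++G_-)e\ge t^2$. Square, sum over an eigenbasis, and integrate.

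We claim that, for $0\le i\le N$, there are matrix functions $R_I$ indexed by $I\subseteq\{1,\dots,i\}$, with $\|R_I\|_4\le C$, such that for all sign vectors $z$,
$$E^i_{sz_i}\cdots E^1_{sz_1}\mathcal B=R(z)R(z)^\top,\qquad R(z)=\sum_Is^{|I|/2}z^IR_I.\tag{18}$$
Here $z^I=\prod_{l\in I}z_l$, and $C$ does not depend on $r$ or $s$.

For $i=0$, take $R_\emptyset=\mathcal B^{1/2}$. Given (18), form the positive semidefinite block matrix $\Gamma=(R_IR_{I'}^\top)_{I,I'}$, which satisfies $\|\Gamma\|_2\le C$. Put $G_\pm=(E^{i+1}_{\pm s}\Gamma)^{1/2}$. Then $\|G_\pm\|_4\le C$, and (15) and (17) give $\|G_+-G_-\|_4\le C\sqrt s$. Define the new $R_I$ and $R_{I\cup\{i+1\}}$ as the $I$th block rows of
$$\frac{G_++G_-}2\qquad\text{and}\qquad\frac{G_+-G_-}{2\sqrt s}.$$
The new $R(z)$ is $\sum_Is^{|I|/2}z^I(G_{z_{i+1}})_I$, summed over $I\subseteq\{1,\dots,i\}$. This proves (18) for $i+1$.

For $i=N$, we obtain $s^{-4}\Phi(sz)=\|s^{-2}\mathcal A^{1/2}R(z)\|_2^2$. Hölder's inequality gives $\|\mathcal A^{1/2}R_I\|_2\le C\sqrt r$. The terms of degree greater than $D$ therefore have total norm at most $t=C\sqrt{rs^{D-3}}$.

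The squared norm of the remaining terms is a sum of squares of polynomials of degree at most $D$. If $\lambda\le s^4$ and $t\le1$, then by (16) it differs from $\pi$ by $O(\lambda/s^4+t)$. Applying $\mathcal L$ gives
$$\tfrac12\le C(\lambda/s^4+t).$$
Choose $s$ so that $\lambda$ is a small fixed multiple of $s^4$. Then $t\ge c$, so $r\ge cs^{3-D}\ge c\,\epsilon^{-(N-7)/80}$. Since $14(N+2)\ge j_n$, this proves (b). ∎

## IX. Conclusion

For generic systems satisfying Assumptions 1–4, the exponent of $1/\epsilon$ needed to describe the convex hull of a reachable set grows as the fourth root of the state dimension. Constrained zonotopes attain this growth, and semidefinite constraints do not improve it.

These results have three limitations. First, they bound description size. The constants depend on the system and may be very large in high dimension, and we give no bound on the time to construct the sets. Second, genericity is proved among smooth time-varying drifts. Theorem 1 applies to autonomous or symmetric systems as well, but Theorem 2 does not bound their flatness. Third, the upper and lower exponents match only up to a constant factor, and the lower bounds are informative only for large $n$. The sharp constant and an efficient construction remain open.
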